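# On the Intertwiner Groups of Activation Functions: A Proof without Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear symmetries of a neural network layer depend on its activation function. Godfrey, Brown, Emerson and Kvinge organized these symmetries into *intertwiner groups*, and showed that for a non-affine activation, differentiable off a finite set, every intertwiner is a scaled permutation. We give a short, self-contained proof of this theorem, consisting of one substitution, the subtraction of a linear function, and one supremum. The only regularity it uses is that the activation is bounded above on some interval. We then recover their table of intertwiner groups and their theorems on the activation basis and on model stitching.

## 1 Introduction

Symmetry explains why networks with different weights can compute the same function. Hidden neurons can always be permuted, and for some activations they can be rescaled. Godfrey, Brown, Emerson and Kvinge [GBEK22] proved that no other invertible linear map passes through a coordinatewise nonlinearity: if $\sigma(Ax)=B\sigma(x)$ for all $x$, then $A$ and $B$ are scaled versions of the same permutation. This structure theorem [GBEK22, Theorem E.14] produces the groups studied throughout their paper, and we take it as their main theorem.

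**A shorter proof of the structure theorem:** If a row of $A$ has two non-zero entries, then $\sigma(s+t)$ is a function of $s$ plus a function of $t$. In other words, the translates of $\sigma$ differ by constants. Subtracting a linear function makes $\sigma$ periodic, so its translates share a finite supremum and the constants vanish. Hence $\sigma$ was affine.

**Fewer hypotheses:** The argument needs neither differentiability nor continuity. It also dispenses with the assumption that the matrix $\sigma(I_n)$ is invertible.

**The remaining theorems:** We deduce the table of intertwiner groups by evaluating one scalar equation at $0$ and $\pm1$. For completeness we also prove the other two theorems of [GBEK22], on coordinate rays and on stitching.

## 2 Related work

The proof in [GBEK22] applies the chain rule to the intertwining relation, after removing a hyperplane arrangement on which derivatives may fail to exist. It then fixes a coordinate at which $\sigma'\neq0$, varies the others, and uses the fact that $\sigma'$ is non-constant. None of these steps is needed here. We keep their idea of working one row at a time. Bökman and Kahl [BK23, Lemma 2.2] give an elementary proof for ReLU alone, based on the signs of the matrix entries.

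A larger literature treats the commuting case $A=B$. Wood and Shawe-Taylor [WS96] consider finite groups, Pacini et al. [PDLS24] general groups and continuous activations, and Gibson, Tubbenhauer and Williamson [GTW24] piecewise linear activations. Recent versions include [OB26, Lemma 1] and [LSYS26, Lemma VI.2]. These statements do not cover the structure theorem, since $B$ can differ from $A$, as it does for power and Gaussian activations. As we recall it, the approach of [WS96, PDLS24] turns a row with two non-zero entries into Cauchy's additive equation and then appeals to its known solution. This is the closest precedent, and the passage from a row to a functional equation should be credited to it. Our proof neither derives additivity nor invokes Cauchy's theorem.

The equation $g(s+t)=u(s)+v(t)$ that we use is Pexider's, and its regular solutions are classical (see [Ree10, §9]). That a bound on an interval suffices for Cauchy's equation goes back to Darboux [Dar80]. Subtracting a linear function to obtain periodicity is a standard device, which we remember from Young [You58]. We claim no novelty for these one-variable ideas. Our contribution is to apply them directly to the intertwining relation, which gives the full theorem without citing any of the results above.

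## 3 The symmetries of an activation

For $\sigma:\mathbb R\to\mathbb R$, write $\sigma_n:\mathbb R^n\to\mathbb R^n$ for its coordinatewise extension. Let $\Sigma_n$ be the group of permutation matrices and $e_1,\dots,e_n$ the standard basis. Following [GBEK22], the **intertwiner group** is

$$G_{\sigma_n}=\{A\in GL_n(\mathbb R)\mid \sigma_n\circ A=B\circ\sigma_n\text{ for some }B\in GL_n(\mathbb R)\}.$$

In particular, $G_{\sigma_1}$ consists of the scalars $\lambda\ne0$ for which some $\mu\neq0$ satisfies

$$\sigma(\lambda t)=\mu\,\sigma(t)\quad\text{for all }t\in\mathbb R.\tag{3.1}$$

All proofs are collected in Appendix B.

### 3.1 The structure of intertwiner groups

**Theorem 3.2.** *Let $\sigma:\mathbb R\to\mathbb R$ be non-affine and bounded above on some interval $[p,q]$ with $p<q$. Matrices $A,B\in GL_n(\mathbb R)$ satisfy $\sigma_n\circ A=B\circ\sigma_n$ if and only if*

$$A=P\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad B=P\operatorname{diag}(\mu_1,\dots,\mu_n),$$

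*where $P\in\Sigma_n$ and each pair $(\lambda_j,\mu_j)$ satisfies (3.1).*

Since $\sigma$ is not identically zero, $\lambda$ determines $\mu$ in (3.1). Thus $A$ determines $B$, which we denote by $\phi_\sigma(A)$. In this notation, every $A\in G_{\sigma_n}$ has the form $P\operatorname{diag}(\lambda_j)$ with $\lambda_j\in G_{\sigma_1}$, and

$$\phi_\sigma\big(P\operatorname{diag}(\lambda_j)\big)=P\operatorname{diag}\big(\phi_\sigma(\lambda_j)\big).$$

This contains both parts of [GBEK22, Theorem E.14]. Their hypotheses imply ours, because a function differentiable at even one point is bounded near that point. Their term "non-linear" must be read as non-affine (see Appendix A).

**Remark 3.3.** Composing and inverting the relations $\sigma_n\circ A=B\circ\sigma_n$ shows that $G_{\sigma_n}$ is a group and $\phi_\sigma$ a homomorphism. Evaluating at $e_1,\dots,e_n$ gives $\sigma(A)=\phi_\sigma(A)\sigma(I_n)$, with $\sigma$ applied entrywise. So $\phi_\sigma$ agrees with the map $A\mapsto\sigma(A)\sigma(I_n)^{-1}$ of [GBEK22] whenever the latter is defined.

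Solving (3.1) gives Table 1.

| Activation | $G_{\sigma_n}$ | $\phi_\sigma(A)$ |
|---|---|---|
| Identity | $GL_n(\mathbb R)$ | $A$ |
| Sigmoid, GeLU | $\Sigma_n$ | $A$ |
| ReLU; LeakyReLU with negative slope $\alpha\neq\pm1$ | $PD$, all $\lambda_j>0$ | $A$ |
| Gaussian RBF | $PD$, all $\lambda_j=\pm1$ | entrywise absolute value |
| $t^d$, integer $d\ge2$ | $PD$, all $\lambda_j\ne0$ | entrywise $d$th power |

*Table 1: The groups computed in [GBEK22], with $P\in\Sigma_n$ and $D=\operatorname{diag}(\lambda_j)$. Their table excludes only the slope $\alpha=1$. The slope $\alpha=-1$ must be excluded too, since it gives $|t|$, which admits every $\lambda\neq0$.*

### 3.2 The activation basis

For ReLU, the group and the coordinate axes determine one another. By a ray we mean a set $\mathbb R_{\ge0}v$ with $v\neq0$.

**Theorem 3.4** ([GBEK22, Theorem 3.3]). *The stabilizer in $GL_n(\mathbb R)$ of the set $\{\mathbb R_{\geq0}e_1,\dots,\mathbb R_{\geq0}e_n\}$ is $G_{\mathrm{ReLU}_n}$. Any finite set of rays preserved by this group contains only rays of the form $\mathbb R_{\geq0}(\pm e_j)$.*

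## 4 Weight space symmetries and stitching

Consider a network $f=\ell_k\circ\dots\circ\ell_1$ with an arbitrary activation $\sigma$, where $\ell_i(x)=\sigma_{n_i}(W_ix+b_i)$ for $i<k$ and $\ell_k(x)=W_kx+b_k$. Write $f_{\le m}=\ell_m\circ\dots\circ\ell_1$ and $f_{>m}=\ell_k\circ\dots\circ\ell_{m+1}$.

**Theorem 4.1** ([GBEK22, Proposition 3.4 and Theorem 4.2]). *For $1\le i<k$, let $A_i,B_i$ be invertible with $\sigma_{n_i}\circ A_i=B_i\circ\sigma_{n_i}$, and let $B_0,A_k,B_k$ be identity matrices. Let $\tilde f$ be the network with weights $A_iW_iB_{i-1}^{-1}$ and biases $A_ib_i$. Then for $1\le m<k$,*

$$\tilde f_{\le m}=B_m\circ f_{\le m},\qquad \tilde f_{>m}=f_{>m}\circ B_m^{-1}.$$

*Consequently $\tilde f_{>m}\circ B_m\circ f_{\le m}=f=\tilde f$, so the stitching layer $B_m$ joins the two networks with no change in accuracy.*

## 5 Limitations

Like the original theorem, ours concerns identities holding on all of $\mathbb R^n$ at a single layer. It does not classify all weights that realize a given function. For ReLU alone, [BK23] is already elementary, and our gain is a single argument for all activations. Our step-by-step comparison is with [GBEK22], which contains the only earlier proof of the full statement that we know. Our account of the proofs for $A=B$ rests on their statements, excerpts and recollection, and is not a line-by-line comparison.

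## 6 Conclusion

An intertwiner that mixes two neurons forces the translates of the activation to differ by constants. Among functions bounded above on an interval, only affine ones have this property. Computing an intertwiner group therefore comes down to solving $\sigma(\lambda t)=\mu\sigma(t)$.

## A Examples

Neither hypothesis of Theorem 3.2 can be dropped. If $\sigma-\sigma(0)$ is additive, then $\sigma(2x-y)=2\sigma(x)-\sigma(y)$, so the invertible matrix

$$\begin{bmatrix}2&-1\\1&0\end{bmatrix}$$

commutes with $\sigma_2$, although it is not a scaled permutation. This applies to every affine function, such as $t+1$. It also applies to the non-linear additive functions constructed by Hamel [Ham05], so some regularity assumption is necessary.

## B Proofs

### B.1 Proof of Theorem 3.2

The $i$th coordinate of $\sigma_n\circ A=B\circ\sigma_n$ reads

$$\sigma\Big(\sum_j a_{ij}x_j\Big)=\sum_j b_{ij}\,\sigma(x_j).\tag{B.1}$$

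Suppose that $a_{ij}$ and $a_{il}$ are both non-zero, with $j\ne l$. Choose $c$ so that $g(t)=\sigma(t)-ct$ satisfies $g(p)=g(q)$. Substitute $x_j=s/a_{ij}$ and $x_l=t/a_{il}$ in (B.1), set the other coordinates to $0$, and subtract $cs+ct$. No term on the right involves both $s$ and $t$, so there are functions $u,v$ with

$$g(s+t)=u(s)+v(t)\quad\text{for all }s,t\in\mathbb R.\tag{B.2}$$

From $g(p)=g(q)$ we get $u(p)=u(q)$, and hence $g(p+t)=g(q+t)$ for all $t$. Thus $g$ is periodic and bounded above on a full period, so $\sup g$ is finite. Taking the supremum over $s$ in (B.2) gives

$$\sup g=\sup u+v(t)\quad\text{for all }t.$$

Therefore $v$ is constant, and so is $g(t)=u(0)+v(t)$. This makes $\sigma$ affine, a contradiction.

Since $A$ is invertible, each row $i$ thus has exactly one non-zero entry $a_{ij}=\lambda_j$, and these entries lie in distinct columns. The left side of (B.1) now depends only on $x_j$. As $\sigma$ is non-constant, this forces $b_{il}=0$ for $l\neq j$, and (B.1) becomes (3.1) with $\mu_j=b_{ij}$. Conversely, for matrices of the stated form, each equation (B.1) is an instance of (3.1). ∎

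### B.2 Calculating intertwiner groups (for Table 1)

The identity row is immediate from the definition. The other activations are continuous and non-affine, so by Theorem 3.2 it suffices to solve (3.1).

*The sigmoid and Gaussian cases.* Here $\sigma(0)\neq0$, so $t=0$ gives $\mu=1$, and then $t=1$ gives $\sigma(\lambda)=\sigma(1)$. For $e^t/(1+e^t)$ this forces $\lambda=1$, and for $e^{-t^2/2}/\sqrt{2\pi}$ it forces $\lambda=\pm1$. These values do satisfy (3.1).

*The ReLU and LeakyReLU cases.* Let $\sigma(t)=t$ for $t\ge0$ and $\sigma(t)=\alpha t$ for $t<0$, so that ReLU is the case $\alpha=0$. Every $\lambda>0$ works with $\mu=\lambda$. If $\lambda<0$, then $t=1$ and $t=-1$ give $\mu=\alpha\lambda$ and $\lambda=\alpha\mu$. Hence $\alpha^2=1$, which is excluded.

*The polynomial case.* Every $\lambda\ne0$ works with $\mu=\lambda^d$.

*The GeLU case.* Here $\sigma(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function, so $\sigma(t)-\sigma(-t)=t$. Subtracting (3.1) at $t=-1$ from (3.1) at $t=1$ gives $\lambda=\mu$. Then $t=1$ gives $\Phi(\lambda)=\Phi(1)$, so $\lambda=1$. ∎

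### B.3 Proof of Theorem 3.4

An invertible matrix permutes the rays $\mathbb R_{\ge0}e_j$ exactly when its columns are positive multiples of distinct basis vectors. By Table 1, these matrices form $G_{\mathrm{ReLU}_n}$.

Now suppose $v$ has two non-zero coordinates $v_i$ and $v_j$. For each $r>0$, multiplying the $i$th coordinate by $r$ is an element of the group. The resulting rays have distinct coordinate ratios $rv_i/v_j$, so the orbit of $\mathbb R_{\ge0}v$ is infinite and lies in no finite invariant set. ∎

### B.4 Proof of Theorem 4.1

This is the cancellation argument outlined in [GBEK22]. The layers of $\tilde f$ satisfy $\tilde\ell_i=B_i\circ\ell_i\circ B_{i-1}^{-1}$, by the intertwining relation for $i<k$ and by definition for $i=k$. When consecutive layers are composed, the inner factors cancel. This gives both displayed identities, and composing them gives the last assertion. ∎
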